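# Measurable and exact Brézis–Browder principles on partially ordered spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Brézis–Browder principle on partially ordered spaces deals with a nondecreasing mapping from a countably inductive quasi ordered set into a lower-separable ordered set. It provides, below each point, a stationary point, i.e., a point below which the mapping is constant. Here this principle is improved in two ways. First, for analytic data in a Polish space that depend measurably on a parameter, the stationary point is obtained as a universally measurable function of the parameter and the initial point. No scalarization or closedness assumption is needed. Second, for arbitrary quasi ordered sets, countable inductivity is replaced by a strictly weaker condition, which is necessary and sufficient for the principle to hold for all lower-separable image spaces. Existence theorems for strong minimal points and a measurable vector Ekeland variational principle are deduced.

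**Keywords.** Quasi order, Brézis–Browder principle, strong minimal point, measurable selection, analytic set, Ekeland variational principle.

**Mathematics subject classification.** 58E30, 06A06, 28B20, 03E15.

## 1 Introduction

Many existence problems in vector and set-valued optimization reduce to finding a minimal point of a quasi order, and the usual tool for this is the Brézis–Browder principle [2]. Suppose that every nonincreasing sequence in a quasi ordered set has a lower bound (property CIO), and let $\varphi$ be a nondecreasing real function bounded from below. The principle states that each point lies above a stationary point of $\varphi$.

For real functions it is known that boundedness is unnecessary and that only certain sequences, determined by $\varphi$, need a lower bound (see [16], [9, Section 3] and the references therein). Zhu and Li [17] allowed $\varphi$ to take values in any partially ordered set whose totally ordered subsets have countable coinitial subsets. Such sets are called lower-separable. Flores-Bazán, Gutiérrez and Novo derived this theorem from a criterion on maximal chains [4, Theorem 4.1 and Corollary 4.1], and applied it to strong minimal points [4, Theorem 5.1] and to Ekeland variational principles. The hypothesis of their criterion is equivalent to the existence of a stationary point (Remark 2.1). What can be improved is therefore the conclusion, which asserts only existence, and the condition CIO through which the criterion is verified.

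When the data depend on a random parameter, one needs a solution that depends measurably on it. Measurable versions of scalar variational principles were proved in [3, 7]. Ordering principles for functions whose values are extended real random variables appear in [8], and random orders described by countably many real functions are studied in [12]. All these results rest on real-valued functions. For a general order the standard selection theorems do not apply, because the set of stationary points need not be analytic.

Our first objective is a measurable form of the full principle. We keep the two order hypotheses of [4, Corollary 4.1] and assume that the quasi order and the relation of strict descent are analytic and depend measurably on the parameter. Then a universally measurable stationary point exists below every measurable initial point (Theorem 4.1). For analytic orders on Polish image spaces, lower-separability is also necessary (Theorem 4.2). Moreover, the selection cannot in general be produced by countably many applications of the Jankov–von Neumann theorem (Example 4.1).

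Our second objective is the exact hypothesis on the domain, with no topological or measurability assumption. We introduce a condition, denoted $\omega_1$-GIO, which holds if and only if the principle is valid for every lower-separable image space (Theorem 5.1). It is satisfied by some sets that have no dense CIO subset (Example 5.1). The same theorem gives the exact condition for each regular cardinal in place of $\omega_1$. The two improvements cannot be merged in ZFC: it is consistent that Theorem 4.1 fails when CIO is replaced by $\omega_1$-GIO (Remark 5.1).

Two methods are borrowed from set theory. Section 3 is an elementary counterpart of Keisler's end extension method [14]. That method shows that the existence of uncountable homogeneous sets for analytic colorings is absolute (see [15, Proposition 3.2]). Section 5 uses refining sequences of antichains, as in the study of distributivity and games on Boolean algebras [1, 5].

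Section 2 collects notation and known facts. Section 3 introduces recurrent arrays, which are used in Section 4 to prove the measurable principle. Section 5 contains the exact principle and the results on strong minimal points. Section 6 gives the application to the Ekeland variational principle.

## 2 Notations and preliminaries

We work in ZFC. We write $\mathbb N=\{0,1,\dots\}$, $\mathbb B=\mathbb N^{\mathbb N}$ for the Baire space, and $\omega_1$ for the first uncountable ordinal.

Let $(\mathcal V,\le)$ be a nonempty quasi ordered set and $(\mathcal G,\trianglelefteq)$ a partially ordered set, with strict order $\lhd$. Following [4], $H(\mathcal V,\mathcal G)$ denotes the set of nondecreasing mappings and $S(\mathcal V,v)=\{w\in\mathcal V:w\le v\}$. A point $v$ is *strong minimal* if $S(\mathcal V,v)=\{v\}$. A set $U\subset\mathcal V$ is *dense* if it meets every $S(\mathcal V,v)$, and *lower* if $S(\mathcal V,v)\subset U$ for all $v\in U$. We say that $\mathcal V$ is CIO if each nonincreasing sequence $(v_n)_{n\in\mathbb N}$ has a lower bound.

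For $\varphi\in H(\mathcal V,\mathcal G)$ we put
$$v\prec w\iff v\le w\ \text{ and }\ \varphi(v)\ne\varphi(w).$$
Observe that $v'\le v\prec w\le w'$ implies $v'\prec w'$. A point $w$ is *stationary* if there is no $v\prec w$, that is, if $\varphi$ is constant on $S(\mathcal V,w)$. The set of stationary points is denoted by $\mathrm{St}(\varphi)$.

The set $\mathcal G$ is *lower-separable* (totally ordered lower-separable in [4, 17]) if every nonempty totally ordered set $N\subset\mathcal G$ contains a nonincreasing sequence having a term below each element of $N$.

**Lemma 2.1.** *$\mathcal G$ is lower-separable if and only if it contains no strictly decreasing sequence $(y_\alpha)_{\alpha<\omega_1}$.*

*Proof.* The range of such a sequence has no countable coinitial subset. Conversely, if a totally ordered set has no countable coinitial subset, such a sequence is obtained in it by recursion. Finally, a countable coinitial subset yields a nonincreasing coinitial sequence by taking successive minima. □

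The principle to be improved is the following.

**Theorem 2.1** ([17, Theorem 2.1], [4, Corollary 4.1]). *If $\mathcal V$ is CIO, $\mathcal G$ is lower-separable and $\varphi\in H(\mathcal V,\mathcal G)$, then $\mathrm{St}(\varphi)$ is dense.*

**Remark 2.1.** In [4, Theorem 4.1] one considers the totally ordered subsets of $\mathcal V$ on which $\varphi$ is strictly increasing. It is shown that any lower bound of a maximal such set is stationary. Conversely, if $\bar v$ is stationary, Zorn's lemma gives a maximal such set containing $\bar v$, and $\bar v$ is a lower bound of it. So the hypothesis of that theorem is equivalent to $\mathrm{St}(\varphi)\neq\emptyset$.

Let $(\Omega,\Sigma)$ be a measurable space. A $\sigma$-ideal $\mathcal N$ of $\Sigma$ is *ccc* if every disjoint subfamily of $\Sigma\setminus\mathcal N$ is countable. Subsets of members of $\mathcal N$ are called null, and $\Sigma_{\mathcal N}$ is the $\sigma$-algebra generated by $\Sigma$ and the null sets. We define
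$$\widehat\Sigma=\bigcap\{\Sigma_{\mathcal N}:\mathcal N\text{ is a ccc $\sigma$-ideal of }\Sigma\}.$$
The sets in $\widehat\Sigma$ are universally measurable, and $\widehat\Sigma=\Sigma$ if $\Sigma$ is complete for some $\sigma$-finite measure. If $\Sigma$ is the Borel $\sigma$-algebra $\mathcal B(\Omega)$ of a separable metric space, these sets also have the Baire property.

We use three standard facts, in which $\mathcal N$ is ccc.

**(F1)** Every subfamily of $\Sigma_{\mathcal N}$ has an *essential union*, i.e., a union of countably many members which contains each member up to a null set. Consequently, an $\omega_1$-sequence in $\Sigma_{\mathcal N}$ that is nonincreasing up to null sets is eventually constant up to null sets.

**(F2)** $\Sigma_{\mathcal N}$ is closed under the Souslin operation. This is the Szpilrajn–Marczewski theorem [13, Section 29.C], since (F1) provides measurable covers. Hence the preimage of an analytic set under a $\widehat\Sigma$-measurable mapping into a Polish space belongs to $\widehat\Sigma$.

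**(F3)** An analytic subset of a product of two Polish spaces has a selection, defined on its projection, which is measurable for the $\sigma$-algebra generated by the analytic sets. This is the Jankov–von Neumann theorem [13, Theorem 18.1].

**Definition 2.1.** A family $(R_t)_{t\in\Omega}$ of subsets of a Polish space $Z$ is *analytic* if there are a Polish space $P$, a $\Sigma$-measurable mapping $\chi:\Omega\to P$ and an analytic set $R\subset P\times Z$ such that $R_t=\{z:(\chi(t),z)\in R\}$ for all $t$.

A family whose graph belongs to $\Sigma\otimes\mathcal B(Z)$ is analytic. Indeed, the graph lies in the $\sigma$-algebra generated by countably many rectangles $E_n\times B_n$, and one can take $\chi=(1_{E_n})_n$.

**Lemma 2.2.** *Let $Z,Z'$ be nonempty Polish spaces, $(R_t)$ an analytic family in $Z\times Z'$ and $f:\Omega\to Z'$ a $\widehat\Sigma$-measurable mapping. Then the set*
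$$E=\{t:(z,f(t))\in R_t\text{ for some }z\in Z\}$$
*belongs to $\widehat\Sigma$, and there is a $\widehat\Sigma$-measurable $g:\Omega\to Z$ with $(g(t),f(t))\in R_t$ for all $t\in E$.*

*Proof.* Take $P,\chi,R$ as in Definition 2.1. By (F3), $R$ has a selection $s$ defined on its projection to $P\times Z'$. The set $E$ is the preimage of this projection under $(\chi,f)$. Let $g=s\circ(\chi,f)$ on $E$ and let $g$ be constant elsewhere. Both assertions follow from (F2). □

## 3 Recurrent arrays

This section shows that an $\omega_1$-sequence of measurable mappings, each pair of which descends almost everywhere, produces a descending $\omega_1$-sequence of points. One cannot simply evaluate the mappings at a point, since the $\aleph_1$ exceptional null sets may cover $\Omega$. Instead we extract a countable configuration that can be prolonged indefinitely.

Let $\Gamma\subset\mathbb B^3$ be closed and let $I$ be totally ordered. A *$\Gamma$-array* on $I$ is a family $c=(c_{ij})_{i\le j}$ in $\mathbb B$ such that
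$$(c_{jj},c_{ii},c_{ij})\in\Gamma\qquad\text{whenever } i<j.$$
Thus the diagonal descends for the analytic relation obtained by projecting $\Gamma$ to its first two coordinates, and the other entries are witnesses of this.

For a nonempty finite set $A=\{a_1<\dots<a_n\}\subset I$ and $m\in\mathbb N$, put
$$c[A,m]=(c_{a_ka_l}|m)_{1\le k\le l\le n},$$
where $x|m$ consists of the first $m$ terms of $x$. A triangular matrix of this form is a *pattern* of size $n$ and depth $m$. There are countably many patterns.

We write $A<B$ if each element of $A$ precedes each element of $B$; here $A$ may be empty. Let $A<B$ be finite with $B\neq\emptyset$. An *$m$-copy of $B$ over $A$* is a finite set $B'$ such that $A<B'$, $|B'|=|B|$ and $c[A\cup B',m]=c[A\cup B,m]$.

**Definition 3.1.** A $\Gamma$-array on $I\ne\emptyset$ is *recurrent* if for all finite sets $A<B$ with $B\ne\emptyset$, all $m\in\mathbb N$ and all $j\in I$, there is an $m$-copy $B'$ of $B$ over $A$ with $\{j\}<B'$.

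The index set of a recurrent array has no last element. The union of a family of recurrent arrays that is totally ordered by extension is again recurrent, because each instance of the definition involves only finitely many indices.

**Lemma 3.1.** *Let $c$ be a recurrent $\Gamma$-array on a countable set $I$. Let $I^*$ be obtained by placing new points $e_0<e_1<\cdots$ after $I$. Then:*

*(a) $c$ extends to a recurrent $\Gamma$-array on $I^*$;*

*(b) there exists a $\Gamma$-array on $\omega_1$.*

*Proof.* (a) Write $I=\bigcup_kA_k$ with $\emptyset=A_0\subset A_1\subset\cdots$ finite. We construct integers $1=n_0<n_1<\cdots$ and strictly increasing mappings
$$h_k:J_k\to I,\qquad J_k:=A_k\cup\{e_l:l<n_k\},$$
such that $h_k$ is the identity on $A_k$. The value $h_0(e_0)$ is arbitrary.

Suppose that $h_k$ is given. By recurrence, $\{h_k(e_l):l<n_k\}$ has a $k$-copy over $A_k$ that lies after $A_{k+1}$. Let $h_{k+1}$ be the identity on $A_{k+1}$, and let it map $\{e_l:l<n_k\}$ increasingly onto this copy. Then
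$$c[h_{k+1}(J_k),k]=c[h_k(J_k),k].\tag{1}$$
Next, go through the finitely many pairs $A<B$ of subsets of $J_k$ with $B\ne\emptyset$. For each pair choose a $k$-copy of $h_{k+1}(B)$ over $h_{k+1}(A)$ lying after all the points used so far. The points of these copies, in increasing order, are taken as the values $h_{k+1}(e_l)$ for $n_k\le l<n_{k+1}$. This defines $n_{k+1}$ and $h_{k+1}$.

Let $i\le j$ belong to $J_k$. By (1), the first $k$ terms of $c_{h_{k'}(i)h_{k'}(j)}$ are the same for all $k'\ge k$. Hence these points converge in $\mathbb B$ to a point $c^*_{ij}$, and
$$c^*[J,k]=c[h_k(J),k]\qquad\text{for all }k\text{ and }\emptyset\neq J\subset J_k.\tag{2}$$
The family $c^*$ extends $c$, and it is a $\Gamma$-array because $\Gamma$ is closed.

To check recurrence, let $A<B$, $m$ and $j$ be given. Take $k\ge m$ with $A\cup B\cup\{j\}\subset J_k$. The copy chosen for $(A,B)$ in the definition of $h_{k+1}$ has the form $h_{k+1}(B')$, with $B'\subset\{e_l:n_k\le l<n_{k+1}\}$. Thus $J_k<B'$. By (2), applied with $k+1$, the set $B'$ is a $k$-copy of $B$ over $A$ for $c^*$, and so an $m$-copy.

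(b) Apply (a) $\omega_1$ times, taking unions at countable limit stages, and keep one new index from each successor stage. □

**Lemma 3.2.** *Let $\mathcal N$ be a ccc $\sigma$-ideal of $\Sigma$ and let $\Omega_0\in\Sigma_{\mathcal N}$ be non-null. Consider closed sets $\Gamma_t\subset\mathbb B^3$, $t\in\Omega$, and $\Sigma_{\mathcal N}$-measurable mappings $c_{\alpha\beta}:\Omega\to\mathbb B$, $\alpha\le\beta<\omega_1$. Suppose that for each pair $\alpha<\beta$,*
$$(c_{\beta\beta}(t),c_{\alpha\alpha}(t),c_{\alpha\beta}(t))\in\Gamma_t\quad\text{for almost all }t\in\Omega_0.\tag{3}$$
*Then for some $t\in\Omega_0$ there is a recurrent $\Gamma_t$-array on a countable set.*

*Proof.* Write $c(t)=(c_{\alpha\beta}(t))$; the notation $c(t)[A,m]$ makes sense whether or not $c(t)$ is an array. Let $p$ be a pattern of size $n$ and depth $m$. For $A\subset\omega_1$ with $|A|\le n$ we define $E(A,p)\in\Sigma_{\mathcal N}$ by downward induction on $|A|$. If $|A|=n$, let
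$$E(A,p)=\{t:c(t)[A,m]=p\}.$$
If $|A|<n$, consider, for each $\gamma$ with $A<\{\gamma\}$, an essential union of the sets $E(A\cup\{\alpha\},p)$, $\gamma\le\alpha<\omega_1$. By (F1), these unions are eventually constant in $\gamma$ up to null sets. Let $E(A,p)$ be a representative of the eventual value.

There are countably many patterns. So for each finite $A$ there is $\rho(A)<\omega_1$, larger than all elements of $A$, from which this stabilization holds for all $p$ of size greater than $|A|$. Hence for such $p$ and $\gamma\ge\rho(A)$ there is $\theta(A,p,\gamma)<\omega_1$ such that
$$E(A,p)=\bigcup_{\gamma\le\alpha<\delta}E(A\cup\{\alpha\},p)\quad\text{up to a null set}\tag{4}$$
whenever $\theta(A,p,\gamma)\le\delta<\omega_1$.

Choose a countable limit ordinal $\delta$ closed under $\rho$ and $\theta$. This means that $\rho(A)<\delta$ and $\theta(A,p,\gamma)<\delta$ whenever $A\subset\delta$ is finite, $p$ has size greater than $|A|$ and $\rho(A)\le\gamma<\delta$. These instances of (4), together with the instances of (3) with $\alpha<\beta<\delta$, involve countably many null sets. Fix $t\in\Omega_0$ outside all of them. Then $c(t)$ is a $\Gamma_t$-array on $\delta$. Moreover, for finite $A\subset\delta$ and $p$ of size greater than $|A|$:

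(i) if $\rho(A)\le\alpha<\delta$ and $t\in E(A\cup\{\alpha\},p)$, then $t\in E(A,p)$;

(ii) if $t\in E(A,p)$, then $t\in E(A\cup\{\alpha\},p)$ for arbitrarily large $\alpha<\delta$.

Call a finite set $J\subset\delta$ *sparse* if $\alpha\ge\rho(A)$ whenever $A\cup\{\alpha\}\subset J$ and $A<\{\alpha\}$. The empty set is sparse, and a sparse set remains sparse when a sufficiently large $\alpha<\delta$ is added to it.

Let $J$ be sparse, let $A<B$ be subsets of $J$ with $B\ne\emptyset$, and let $p=c(t)[A\cup B,m]$. Then $t\in E(A\cup B,p)$. Removing the points of $B$ one at a time from the top and using (i), we get $t\in E(A,p)$. Applying (ii) $|B|$ times, we find $B'$ such that $J<B'$, $|B'|=|B|$, $J\cup B'$ is sparse and $t\in E(A\cup B',p)$. Thus $B'$ is an $m$-copy of $B$ over $A$.

We can therefore construct nonempty sparse sets $J_0\subset J_1\subset\cdots$ with the following property. For all subsets $A<B$ of $J_k$ with $B\ne\emptyset$, the set $J_{k+1}$ contains a $k$-copy of $B$ over $A$ lying after $J_k$. The restriction of $c(t)$ to $\bigcup_kJ_k$ is recurrent. □

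## 4 A measurable Brézis–Browder principle

Let $(\Omega,\Sigma)$ be any measurable space and let $Z$ be a Polish space. For each $t\in\Omega$ consider a nonempty set $\mathcal V_t\subset Z$ with a quasi order $\le_t$, a partially ordered set $\mathcal G_t$ and a mapping $\varphi_t\in H(\mathcal V_t,\mathcal G_t)$. Let $\prec_t$ be the associated strict relation.

**Assumptions (A)**

(a) For each $t$, $\mathcal V_t$ is CIO and $\mathcal G_t$ is lower-separable.

(b) The relations $\le_t$ and $\prec_t$, regarded as subsets of $Z\times Z$, form analytic families.

Part (a) is the hypothesis of Theorem 2.1. Part (b) holds, for instance, if $\{(t,v,w):v\le_tw\}\in\Sigma\otimes\mathcal B(Z\times Z)$ and $(t,v)\mapsto\varphi_t(v)$ is the restriction of a jointly measurable mapping into a Polish space. No measurability is required of the order of $\mathcal G_t$.

**Theorem 4.1** (MEASURABLE BRÉZIS–BROWDER PRINCIPLE). *Suppose that assumptions (A) hold. Let $u:\Omega\to Z$ be $\Sigma$-measurable with $u(t)\in\mathcal V_t$ for all $t$. Then there is a $\widehat\Sigma$-measurable mapping $\bar v:\Omega\to Z$ such that, for every $t\in\Omega$,*
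$$\bar v(t)\le_tu(t)\qquad\text{and}\qquad\varphi_t(v)=\varphi_t(\bar v(t))\quad\forall v\in S(\mathcal V_t,\bar v(t)).$$

*Proof.* The space $Z$ is Borel isomorphic to a Borel subset of $\mathbb B$, so we may assume that $Z=\mathbb B$.

We first construct $\widehat\Sigma$-measurable mappings $f_\alpha$, $\alpha<\omega_1$, with $f_0=u$ and $f_\alpha(t)\in\mathcal V_t$. Once $f_\alpha$ is defined, Lemma 2.2 shows that
$$N_\alpha:=\{t:f_\alpha(t)\notin\mathrm{St}(\varphi_t)\}\in\widehat\Sigma.$$
We require that, for $\alpha<\beta$,
$$f_\beta(t)\prec_tf_\alpha(t)\ \text{ if }t\in N_\alpha,\qquad f_\beta(t)=f_\alpha(t)\ \text{ if }t\notin N_\alpha.\tag{5}$$

At a successor stage, put $f_{\alpha+1}=f_\alpha$ outside $N_\alpha$. On $N_\alpha$, use Lemma 2.2 to select $f_{\alpha+1}(t)\prec_tf_\alpha(t)$.

At a limit stage $\lambda$, choose a sequence $\lambda_n\uparrow\lambda$. Outside $\bigcap_nN_{\lambda_n}$ the sequence $(f_{\lambda_n}(t))_n$ is eventually constant, and we let $f_\lambda(t)$ be its final value. On $\bigcap_nN_{\lambda_n}$ we select a lower bound $f_\lambda(t)$ of this sequence. Such a bound exists by property CIO, and it can be selected measurably by applying Lemma 2.2 to the analytic family
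$$\{(v,(w_n))\in Z\times Z^{\mathbb N}:v\le_tw_n\ \forall n\}.$$
Both steps preserve (5).

By Lemma 2.1, no $t$ belongs to every $N_\alpha$. Hence $f_\alpha(t)$ is eventually constant for each $t$. Its final value $\bar v(t)$ is stationary and satisfies $\bar v(t)\le_tu(t)$.

It remains to prove that $\bar v$ is $\Sigma_{\mathcal N}$-measurable for each ccc $\sigma$-ideal $\mathcal N$. The sets $N_\alpha$ are nonincreasing, so by (F1) there is $\alpha_0$ such that $N_{\alpha_0}\setminus N_\alpha$ is null for all $\alpha$. Since $\bar v=f_{\alpha_0}$ outside $N_{\alpha_0}$, it suffices to show that $N_{\alpha_0}$ is null.

Suppose that it is not. Represent the family $(\prec_t)$ by $P,\chi,R$ as in Definition 2.1, and write $R$ as the projection of a closed subset of $P\times\mathbb B^3$. The sections $\Gamma_t$ of this closed set at $\chi(t)$ are closed, form an analytic family and satisfy
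$$v\prec_tw\iff(v,w,z)\in\Gamma_t\text{ for some }z\in\mathbb B.$$
Put $c_{\alpha\alpha}=f_{\alpha_0+\alpha}$. For $\alpha<\beta$, (5) and Lemma 2.2 give a $\widehat\Sigma$-measurable mapping $c_{\alpha\beta}$ such that
$$(c_{\beta\beta}(t),c_{\alpha\alpha}(t),c_{\alpha\beta}(t))\in\Gamma_t\qquad\forall t\in N_{\alpha_0+\alpha}.$$
Thus (3) holds with $\Omega_0=N_{\alpha_0}$. By Lemmas 3.2 and 3.1(b), for some $t$ there is a $\Gamma_t$-array on $\omega_1$. Its diagonal lies in $\mathcal V_t$ and is $\prec_t$-decreasing. The image of this diagonal under $\varphi_t$ contradicts Lemma 2.1. □

**Corollary 4.1.** *Under assumptions (A), let $\Omega'=\{(t,u):u\in\mathcal V_t\}$ carry the trace $\Sigma'$ of $\Sigma\otimes\mathcal B(Z)$. There is a $\widehat{\Sigma'}$-measurable mapping $r:\Omega'\to Z$ such that $r(t,u)\le_tu$ and $r(t,u)\in\mathrm{St}(\varphi_t)$ for all $(t,u)\in\Omega'$.*

*Proof.* Apply Theorem 4.1 on $\Omega'$ with initial point $(t,u)\mapsto u$. □

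One might expect that lower-separability could be weakened once the domain is required to be analytic. For analytic image orders this is not possible.

**Theorem 4.2.** *Let $\mathcal G$ be a Polish space with an analytic partial order. Call $(\mathcal V,\varphi)$ admissible if $\mathcal V$ is a nonempty Borel subset of a Polish space with an analytic CIO quasi order and $\varphi\in H(\mathcal V,\mathcal G)$ is Borel. The following statements are equivalent.*

*(a) $\mathcal G$ is lower-separable.*

*(b) For every admissible $(\mathcal V,\varphi)$ there is a universally measurable $r:\mathcal V\to\mathrm{St}(\varphi)$ with $r(u)\le u$ for all $u$.*

*(c) $\mathrm{St}(\varphi)\ne\emptyset$ for every admissible $(\mathcal V,\varphi)$.*

*Proof.* Corollary 4.1, with $\Omega$ a single point, gives (a)⇒(b). The implication (b)⇒(c) is clear.

Suppose that (a) fails. Identify $\mathcal G$ with a Borel subset of $\mathbb B$, and take a closed set $\Gamma$ such that $y\lhd x$ if and only if $(y,x,z)\in\Gamma$ for some $z$. By Lemma 2.1 there is a $\Gamma$-array on $\omega_1$. Lemma 3.2, with $\Omega$ a single point, then gives a countable recurrent $\Gamma$-array.

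Let $\mathcal V$ be the set of pairs $(L,c)$, where $L$ is a total order on $\mathbb N$ and $c$ is a recurrent $\Gamma$-array on $(\mathbb N,L)$. After giving a fixed value to the unused entries of $c$, this is a nonempty subset of $2^{\mathbb N\times\mathbb N}\times\mathbb B^{\mathbb N\times\mathbb N}$. It is Borel because Definition 3.1 quantifies only over countable sets.

Put $(L',c')<(L,c)$ if there is a strictly increasing mapping $h:(\mathbb N,L)\to(\mathbb N,L')$ such that
$$c'_{h(i)h(j)}=c_{ij}\ \text{ for }i\le_Lj,\qquad h(i)<_{L'}0\ \text{ for all }i.$$
This relation is analytic and transitive, and it implies $c'_{00}\lhd c_{00}$. Order $\mathcal V$ by its reflexive closure. Then $\varphi(L,c)=c_{00}$ defines a Borel nondecreasing mapping into $\mathcal G$.

Any countable recurrent array can be extended by Lemma 3.1(a), and the extension can be indexed by $\mathbb N$ so that $e_0$ receives the label $0$. Applied to an element of $\mathcal V$, this construction gives a smaller element with a strictly smaller value of $\varphi$. Hence $\mathrm{St}(\varphi)=\emptyset$. Applied to the union of a strictly decreasing sequence in $\mathcal V$, formed along the successive embeddings $h$, it gives a lower bound of that sequence. Hence $\mathcal V$ is CIO, and (c) fails. □

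For a Polish space $\Omega$ with its Borel sets, let $\mathcal C$ be the smallest $\sigma$-algebra that contains the open sets and is closed under the Souslin operation. The proof of Lemma 2.2 also works for $\mathcal C$. So countably many uses of that lemma, starting from Borel mappings, produce only $\mathcal C$-measurable mappings. The next example shows that this is not enough for Theorem 4.1.

**Example 4.1.** Let $\Omega$ be the Polish space of all $t=(L,(q_n))$, where $L$ is a total order on $\mathbb N$ and $q_n\in\mathbb B$. Fix an analytic set $\mathcal U\subset\mathbb B\times\Omega\times2^{\mathbb N}$ whose sections at the points of $\mathbb B$ are all the analytic subsets of $\Omega\times2^{\mathbb N}$ (see [13]). For $x\in2^{\mathbb N}$, let $x^{L,n}$ agree with $x$ on the strict $L$-predecessors of $n$ and vanish elsewhere.

Let $\mathcal V_t$ consist of all $x\in2^{\mathbb N}$ such that
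$$x_n=0\ \Longrightarrow\ (q_n,t,x^{L,n})\in\mathcal U\qquad\forall n,$$
together with an extra least element $*$ if $L$ is not a well-order. For $x,x'\in2^{\mathbb N}$ put $x'<_tx$ if there is an $L$-first index $n=\Delta(x,x')$ at which they differ, and $x'_n=0$. If $x''<_tx'<_tx$, then $x''<_tx$ and $\Delta(x,x'')$ is the $L$-minimum of $\Delta(x,x')$ and $\Delta(x',x'')$. Take $\mathcal G_t=\mathcal V_t$, let $\varphi_t$ be the identity and let $u(t)=(1,1,\dots)$. Assumption (A)(b) holds.

To see that $\mathcal G_t$ is lower-separable, suppose that $(x^\alpha)_{\alpha<\omega_1}$ is strictly decreasing. After discarding countably many terms, we may assume that each eventually constant coordinate is constant. The index $\Delta(x^0,x^\alpha)$ is $L$-nonincreasing in $\alpha$ and takes some value $n$ uncountably often, so it is eventually equal to $n$. Then $x^\alpha_n$ is eventually $0$ while $x^0_n=1$, a contradiction.

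If $L$ is a well-order and $s\in\Omega$, define $\xi=\xi(t,s)\in2^{\mathbb N}$ by the recursion
$$\xi_n=0\iff(q_n,s,\xi^{L,n})\in\mathcal U.$$
Comparison at the first difference shows that $\xi(t,t)$ is the least element of $\mathcal V_t$. Thus every $\mathcal V_t$ has a least element $\bar v(t)$. In particular $\mathcal V_t$ is CIO, and $\bar v(t)$ is its only stationary point.

We claim that $\bar v$ is not $\mathcal C$-measurable. Consider the sets $A_t=\{s:\xi(t,s)_0=0\}$, where $t$ ranges over the parameters whose order is a well-order. Given such parameters $t^0,t^1,\dots$ and an analytic set $M\subset\Omega\times2^{\mathbb N}$, the set
$$\{s:(s,(\xi(t^k,s)_0)_k)\in M\}$$
is again of the form $A_t$. Indeed, place the well-orders one after another and add a last point labelled $0$. Then choose the codes $q_n$ so that the $k$-th block reproduces the recursion for $t^k$ and the last point tests membership in $M$.

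It follows that the sets $A_t$ include the open sets and are closed under complements, countable unions and the Souslin operation. So they include every member of $\mathcal C$. If $\bar v$ were $\mathcal C$-measurable, then $\{s:\bar v(s)\ne*,\ \bar v(s)_0=1\}$ would equal some $A_t$. Since $\bar v(t)=\xi(t,t)$, we would have $t\in A_t$ if and only if $t\notin A_t$. This proves the claim.

The last example of this section shows that pointwise existence of stationary points does not suffice, in ZFC, for a measurable selection.

**Example 4.2.** Assume the axiom of constructibility. Then there is a Lebesgue nonmeasurable set $A\subset[0,1]$ such that $A$ and its complement are the projections of coanalytic sets $Q_0,Q_1\subset[0,1]\times\mathbb B$ (see [10, Chapter 25]). We may suppose that $y_0=i$ for $(t,y)\in Q_i$. The set $Q=Q_0\cup Q_1$ has nonempty sections. It has no Lebesgue measurable selection $y$, since such a selection would give $A=\{t:y(t)_0=0\}$.

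On $\mathcal V_t=\mathbb N\times\mathbb B$ put $(m,y')<_t(n,y)$ if $m>n$ and $(t,y)\notin Q$, and let $\varphi_t(n,y)=-n\in\mathbb R$. Assumption (A)(b) holds. The stationary points are the pairs $(n,y)$ with $(t,y)\in Q$. They are strong minimal and form a dense set, but they admit no Lebesgue measurable selection.

## 5 An exact Brézis–Browder principle and existence of strong minimal points

We now return to an arbitrary quasi ordered set $\mathcal V$. Let $\kappa$ be an infinite regular cardinal. The next notion is a chain form of the forcing axiom for $\kappa$ dense sets.

**Definition 5.1.** $\mathcal V$ is *$\kappa$-generically inductive* ($\kappa$-GIO) if for each $u\in\mathcal V$ and each family $(U_\alpha)_{\alpha<\kappa}$ of dense lower subsets of $S(\mathcal V,u)$, there is a nonincreasing sequence $(v_\alpha)_{\alpha<\kappa}$ with $v_\alpha\in U_\alpha$ for all $\alpha$.

Every CIO set is $\omega_1$-GIO. Indeed, at each countable stage one takes a lower bound of the previous terms and then a point of $U_\alpha$ below it. Unlike CIO, the definition asks only for one suitable sequence and allows others to have no lower bound.

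An *antichain* is a set in which no two distinct points have a common lower bound. We write ${\downarrow}A=\bigcup_{a\in A}S(\mathcal V,a)$. By Zorn's lemma, each $W\subset\mathcal V$ contains a maximal antichain $A$. By maximality, each point of $W$ lies above some point of ${\downarrow}A$.

**Theorem 5.1** (EXACT BRÉZIS–BROWDER PRINCIPLE). *Let $\kappa$ be an infinite regular cardinal. The following statements are equivalent.*

*(a) $\mathcal V$ is $\kappa$-GIO.*

*(b) $\mathrm{St}(\varphi)$ is dense whenever $\mathcal G$ is a partially ordered set without strictly decreasing sequences of length $\kappa$ and $\varphi\in H(\mathcal V,\mathcal G)$.*

*(c) Statement (b) holds for totally ordered sets $\mathcal G$.*

*In particular, the conclusion of Theorem 2.1 holds for all lower-separable $\mathcal G$ and all $\varphi\in H(\mathcal V,\mathcal G)$ if and only if $\mathcal V$ is $\omega_1$-GIO.*

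*Proof.* (a)⇒(b). Suppose that $S(\mathcal V,u)$ contains no stationary point. For $\alpha<\kappa$, choose recursively a maximal antichain $A_\alpha$ in
$$W_\alpha=\{v\le u:\text{for each }\beta<\alpha\text{ there is }a\in A_\beta\text{ with }v\prec a\}.$$
We show by induction that $W_\alpha$, and hence ${\downarrow}A_\alpha$, is dense in $S(\mathcal V,u)$. Let $w\le u$. Apply Definition 5.1 at $w$, with $U_\beta={\downarrow}A_\beta\cap S(\mathcal V,w)$ for $\beta<\alpha$ and $U_\beta=S(\mathcal V,w)$ otherwise. The term $v_\alpha$ lies below $w$ and belongs to every ${\downarrow}A_\beta$, $\beta<\alpha$. It is not stationary, so there is $v\prec v_\alpha$. This point $v$ belongs to $W_\alpha$, which completes the induction.

Now Definition 5.1 gives a nonincreasing sequence $(v_\alpha)_{\alpha<\kappa}$ and points $a_\alpha\in A_\alpha$ with $v_\alpha\le a_\alpha$. Let $\beta<\alpha$. Then $a_\alpha\prec a$ for some $a\in A_\beta$. The point $v_\alpha$ is a common lower bound of $a$ and $a_\beta$, so $a=a_\beta$. Hence $(\varphi(a_\alpha))_{\alpha<\kappa}$ is strictly decreasing, a contradiction.

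(b)⇒(c) is clear.

(c)⇒(a). Suppose that Definition 5.1 fails for $u$ and $(U_\alpha)$. Choose recursively a maximal antichain $A_\alpha$, possibly empty, in
$$W_\alpha=U_\alpha\cap\bigcap_{\beta<\alpha}{\downarrow}A_\beta,$$
and fix a well-order on each $A_\alpha$.

No point $v$ belongs to every ${\downarrow}A_\alpha$, since otherwise the constant sequence $v$ would satisfy Definition 5.1. For $v\in\mathcal V$, let $\ell(v)<\kappa$ be the least $\alpha$ with $v\notin{\downarrow}A_\alpha$. Define
$$\varphi(v)=(a_\beta)_{\beta<\ell(v)},$$
where $a_\beta$ is the unique element of $A_\beta$ above $v$. This sequence is nonincreasing. Indeed, if $\beta<\gamma<\ell(v)$, then $a_\gamma$ lies below some element of $A_\beta$, and by uniqueness that element is $a_\beta$.

Give $\mathcal G=\varphi(\mathcal V)$ the Kleene–Brouwer order. Thus $p\lhd q$ if $p$ properly extends $q$, or if $p(\beta)$ precedes $q(\beta)$ in the well-order of $A_\beta$ at the first $\beta$ where both are defined and differ. This is a total order. If $v\le w$, then $\varphi(v)$ extends $\varphi(w)$, so $\varphi\in H(\mathcal V,\mathcal G)$.

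No point $v\le u$ is stationary. To see this, put $\alpha=\ell(v)$ and take $w\le v$ in $U_\alpha$. Then $w\in W_\alpha$, so some $w'\le w$ belongs to ${\downarrow}A_\alpha$. Hence $\ell(w')>\alpha$ and $\varphi(w')\ne\varphi(v)$.

By (c), $\mathcal G$ must contain a strictly decreasing sequence $(p^\xi)_{\xi<\kappa}$. We claim that for each $\alpha<\kappa$ there is a sequence $b_\alpha$ of length $\alpha$ which is an initial segment of $p^\xi$ for all sufficiently large $\xi$. This is clear for $\alpha=0$. At a limit $\alpha$, take the union of the previous $b_\beta$ and use the regularity of $\kappa$. Suppose that the claim holds for $\alpha$. At most one $p^\xi$ equals $b_\alpha$, so eventually $p^\xi(\alpha)$ is defined and nonincreasing in the well-order of $A_\alpha$. It is then eventually constant, and this gives $b_{\alpha+1}$.

The union of the $b_\alpha$ is a nonincreasing sequence of length $\kappa$ whose $\alpha$-th term lies in $A_\alpha\subset U_\alpha$. This contradicts the choice of $(U_\alpha)$.

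The last assertion of the theorem follows from Lemma 2.1. □

The next example shows that Theorem 5.1 cannot be obtained by applying Theorem 2.1 to a dense subset. It uses the closed sets of ordinals of [6] and a counting argument familiar from stationary reflection (cf. [11]). The basic facts on closed unbounded (club) sets and stationary sets of ordinals can be found in [10, Chapter 8].

**Example 5.1.** *There is an $\omega_1$-GIO partially ordered set $\mathcal V$ such that no $S(\mathcal V,u)$ has a dense CIO subset.*

Let $\mu=2^{\aleph_2}$ and $\lambda=\mu^+$. Take $\aleph_2$ disjoint stationary subsets of $\lambda$ consisting of ordinals of cofinality $\omega$. For each $\delta<\lambda$ of cofinality $\omega_1$, fix a club $c_\delta\subset\delta$ of order type $\omega_1$. Each $c_\delta$ misses one of the chosen sets. Since $\aleph_2<\lambda$, there is one of them, say $E$, for which
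$$T=\{\delta<\lambda:\operatorname{cf}\delta=\omega_1,\ c_\delta\cap E=\emptyset\}$$
is stationary. Let $\mathcal V$ consist of the nonempty countable sets $p\subset\lambda\setminus E$ that contain the supremum of each of their nonempty subsets. Put $p\le q$ if $q$ is an initial segment of $p$.

Let $(U_\alpha)_{\alpha<\omega_1}$ be dense subsets of $S(\mathcal V,u)$. Let $C$ be the set of limit ordinals $\gamma$, $\max u<\gamma<\lambda$, with this property: whenever $p\le u$, $\max p<\gamma$ and $\alpha<\omega_1$, there is $q\in U_\alpha$ with $q\le p$ and $\max q<\gamma$. For each $\gamma<\lambda$ there are at most $\mu^{\aleph_0}=\mu$ sets $p$ with $\max p<\gamma$. Hence $C$ is a club.

Choose a limit point $\delta$ of $C$ in $T$, and enumerate the club $c_\delta\cap C$ of $\delta$ increasingly as $(\gamma_\alpha)_{\alpha<\omega_1}$. Start with $p_0=u\cup\{\gamma_0\}$. Given $p_\alpha$ with maximum $\gamma_\alpha$, choose $v_\alpha\in U_\alpha$ with $v_\alpha\le p_\alpha$ and $\max v_\alpha<\gamma_{\alpha+1}$, and put $p_{\alpha+1}=v_\alpha\cup\{\gamma_{\alpha+1}\}$. At a limit $\alpha$ put $p_\alpha=\bigcup_{\beta<\alpha}p_\beta\cup\{\gamma_\alpha\}$. This set belongs to $\mathcal V$ because $\gamma_\alpha=\sup_{\beta<\alpha}\gamma_\beta\notin E$. The sequence $(v_\alpha)$ shows that $\mathcal V$ is $\omega_1$-GIO.

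On the other hand, let $U$ be dense in $S(\mathcal V,u)$. Form $C$ with $U_\alpha=U$ for all $\alpha$, and take $\delta\in C\cap E$. By alternately adding a large successor ordinal below $\delta$ and passing to an element of $U$, we obtain a nonincreasing sequence $(p_n)$ in $U$ with $\max p_n\uparrow\delta$. A lower bound of this sequence would contain $\delta\in E$, which is impossible. So $U$ is not CIO.

We can now remove the scalarization and the condition CIO from the existence theorem for strong minimal points.

**Theorem 5.2** (EXISTENCE OF STRONG MINIMAL POINTS). *Let $\mathcal G$ be lower-separable and $\varphi\in H(\mathcal V,\mathcal G)$. Every point of $\mathcal V$ lies above a strong minimal point if and only if the following two conditions hold.*

*(a) $\mathcal V$ is $\omega_1$-GIO.*

*(b) For each $v\in\mathrm{St}(\varphi)$ there is $v'\le v$ such that $\varphi(w)\ne\varphi(v')$ for all $w\in S(\mathcal V,v')\setminus\{v'\}$.*

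*Proof.* Assume (a) and (b), and let $u\in\mathcal V$. Theorem 5.1 gives a stationary point $v\le u$. Take $v'$ as in (b). Since $\varphi$ is constant on $S(\mathcal V,v')$, this set equals $\{v'\}$.

Conversely, a strong minimal point below $u$ belongs to every dense subset of $S(\mathcal V,u)$. So a constant sequence verifies (a). Condition (b) holds with $v'$ any strong minimal point below $v$. □

**Corollary 5.1.** *In Theorem 4.1, suppose also that for each $t$, every point of $\mathcal V_t$ that is not strong minimal lies above a point with a strictly smaller value of $\varphi_t$. Then $\bar v(t)$ is a strong minimal point of $\mathcal V_t$ for every $t$.*

*Proof.* The additional assumption says that every stationary point is strong minimal. □

**Remark 5.1.** For $\mathcal G=\mathbb R\cup\{+\infty\}$, condition (b) of Theorem 5.2 is condition (a) of [4, Theorem 5.1], and the additional assumption of Corollary 5.1 is condition (5) of [4]. By Theorem 5.2, the sets $\mathcal V_t$ of Example 4.2 are $\omega_1$-GIO. Hence, if ZFC is consistent, it does not prove Theorem 4.1 with $\omega_1$-GIO in place of CIO.

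## 6 A measurable Ekeland variational principle

Let $(\Omega,\Sigma)$ be a measurable space, $X$ a Polish space and $Y$ a separable Banach space. For each $t\in\Omega$ let $D_t\subset Y$ be a convex cone with $D_t\cap(-D_t)=\{0\}$. We write $y\le_{D_t}z$ if $z-y\in D_t$. Consider jointly measurable mappings $F:\Omega\times X\to Y$ and $K:\Omega\times X\times X\to Y$, and a $\Sigma$-measurable mapping $u:\Omega\to X$.

**Assumptions (B)**

(a) $\{(t,y):y\in D_t\}\in\Sigma\otimes\mathcal B(Y)$, and each $(Y,\le_{D_t})$ is lower-separable.

(b) For all $t,x_1,x_2,x_3$, the vector $K_t(x_1,x_2)$ belongs to $D_t$ and vanishes exactly when $x_1=x_2$, and
$$K_t(x_1,x_3)\le_{D_t}K_t(x_1,x_2)+K_t(x_2,x_3).$$

(c) Each set $\mathcal V_t=\{x\in X:x\le_tu(t)\}$ is CIO for the relation
$$x_1\le_tx_2\iff F_t(x_1)+K_t(x_1,x_2)\le_{D_t}F_t(x_2).$$

**Theorem 6.1** (MEASURABLE EKELAND VARIATIONAL PRINCIPLE). *Under assumptions (B) there is a $\widehat\Sigma$-measurable mapping $\bar x:\Omega\to X$ such that, for every $t\in\Omega$,*

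*(i) $F_t(\bar x(t))+K_t(\bar x(t),u(t))\le_{D_t}F_t(u(t))$;*

*(ii) $F_t(x)+K_t(x,\bar x(t))\not\le_{D_t}F_t(\bar x(t))$ for all $x\in X\setminus\{\bar x(t)\}$.*

*Proof.* By (B)(b), $\le_t$ is a quasi order. Let $\varphi_t$ be the restriction of $F_t$ to $\mathcal V_t$, with values in $(Y,\le_{D_t})$. If $x_1\le_tx_2$ and $x_1\ne x_2$, then
$$F_t(x_2)-F_t(x_1)\in K_t(x_1,x_2)+D_t\subset D_t\setminus\{0\},$$
because $D_t$ is pointed. So $\varphi_t$ is strictly increasing. The families of relations $\le_t$ and $\prec_t$ on $\mathcal V_t$ have graphs in $\Sigma\otimes\mathcal B(X\times X)$. Thus Corollary 5.1 gives a $\widehat\Sigma$-measurable $\bar x$ such that each $\bar x(t)$ is a strong minimal point of $\mathcal V_t$. Membership in $\mathcal V_t$ is (i). Any $x\le_t\bar x(t)$ belongs to $\mathcal V_t$ and therefore equals $\bar x(t)$, which is (ii). □

**Remark 6.1.** Condition (B)(c) is the CIO hypothesis of [4, Theorem 6.2]. Lower-separability in (B)(a) is automatic when $D_t$ is closed. Indeed, a strictly decreasing sequence $(y_\alpha)_{\alpha<\omega_1}$ would give a strictly decreasing $\omega_1$-sequence of closed sets $y_\alpha-D_t$ in a second countable space, which is impossible.

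It also holds for the lexicographic cone defined by a separating family $(\xi_\beta)_{\beta<\eta}\subset Y^*$, where $\eta$ is a countable ordinal. Along a nonincreasing $\omega_1$-sequence each $\xi_\beta$ is eventually constant, by induction on $\beta$, and hence so is the sequence. Theorem 6.1 therefore applies to cones, such as the lexicographic cone of $\mathbb R^2$, that admit no strictly increasing real function.
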